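\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\w}[1]{\widehat{#1}}

\begin{document}

\title{Kernel smoothings of a single function\\ indexed by the bandwidth matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
As its bandwidth matrix varies, the expectation of a kernel estimator describes the class of all smoothings of one bounded function $f$. We ask whether this class is Donsker. For diagonal bandwidths it always is. When the kernel may be flattened in an arbitrary direction, the class keeps polynomial covering numbers, but it need not even be Glivenko--Cantelli. If the eccentricity is at most $\kappa$, the worst-case rate in the uniform law of large numbers is of exact order $n^{-1/2}+\min(1,n^{-1}\log^*\kappa)$, where $\log^*$ is the inverse of the tower function. With no bound on the eccentricity, a modulus of continuity $\omega$ for $f$ guarantees the Donsker property if and only if $\omega(\delta)^2\log^*(1/\delta)\to0$. We deduce the exact range of eccentricities over which estimated weights in heteroscedastic regression are efficient whatever the bandwidth selector.
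\end{abstract}

\section{Introduction}

Consider independent observations $X_1,\ldots,X_n$ from a law $P$ with bounded density on a bounded convex set $\cQ\subset\R^q$, $q\ge2$. Write $\Pn$ for their empirical measure and $\Gn=n^{1/2}(\Pn-P)$. For a kernel $K$, a bounded function $f$ and a set $\cH$ of invertible matrices, put
\[
f_H(x)=\int f(x-Hy)K(y)\,dy,\qquad \cE(f,\cH)=\{f_H:H\in\cH\}.
\]
\cite{portier} shows that an estimated weight function can replace the optimal one, at any rate of convergence, as long as it stays in a small enough class. To treat Nadaraya--Watson weights without smoothness of the target, he splits a kernel estimator into a centred part, which is smooth, and its expectation $f_H$. The bandwidth is a deterministic scalar, so the second part contributes almost no entropy. His Remark 10 introduces the classes obtained by letting the scalar bandwidth vary, and leaves their entropy uncomputed. His Section 4.4 and his simulations go further: the kernel is flattened along an estimated direction and, in the simulations, its size is cross-validated. This suggests a question. \emph{How large can the set of all smoothings of a single function be?}

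The index $H$ is Euclidean, so one expects a very small class. We show that this is true in $L_2(P)$, where the covering numbers are always polynomial. On the sample it is false, though by an extremely narrow margin. Let $s_1\le\cdots\le s_q=\|H\|$ be the singular values of $H$. Call $s_q/s_1$ the \emph{eccentricity}, and call $H$ a \emph{plate} if $s_2=s_q$, that is, if it is thin in at most one direction. When $q=2$ every invertible matrix is a plate. Let $\cP$ be the set of plates and $\cP_\kappa$ the set of those with eccentricity at most $\kappa$. Finally let
\[
T_0=1,\qquad T_{j+1}=2^{T_j},\qquad \log^*x=\min\{j\ge0:T_j\ge x\}.
\]
Our main result is that, uniformly in $n$ and $\kappa$,
\begin{equation}\label{eq:main}
\sup_{|f|\le 1_\cQ}E\sup_{H\in\cP_\kappa}|(\Pn-P)f_H|\ \asymp\ \frac1{\sqrt n}+\min\Big(1,\frac{\log^*\kappa}{n}\Big).
\end{equation}
For some $f$, the class $\cE(f,\cP)$ is not Glivenko--Cantelli. It is Donsker for every $f$ with modulus of continuity $\omega$ if and only if
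\begin{equation}\label{eq:mod}
\omega(\delta)\sqrt{\log^*(1/\delta)}\longrightarrow0\qquad\text{as }\delta\to0 .
\end{equation}
For comparison, the usual argument discretizes $H$ and checks an entropy integral. For $\omega(\delta)=(\log1/\delta)^{-\alpha}$ it needs $\alpha>1/2$. Condition \eqref{eq:mod} admits any negative power of any finite iterate of the logarithm, yet it shows that uniform continuity alone is not enough.

We are not aware of earlier work on \eqref{eq:main} or \eqref{eq:mod}, but two lines of research are close. The first is statistical. Uniformity in the bandwidth is obtained for the centred part of a kernel estimator in \cite{einmahl}, and for kernel distribution functions in \cite{mason}. Smoothed empirical processes, which involve many functions $f$ along one bandwidth sequence, are studied in \cite{vdv94}, \cite{gine} and \cite{beutner}. The second line comes from ergodic theory and harmonic analysis. The $L_2$-entropy of the averages of one function is studied in \cite{bourgain} and \cite{talagrand}. Oscillation inequalities \citep{jkrw,jsw,mirek} control such averages along monotone sequences of scales. With one parameter they already lead to polynomial bracketing, and we claim no novelty for scalar bandwidths.

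Our upper bound uses the maximal inequality of \cite{dpp}, due to \cite{katz} in the plane, and the cuttings of \cite{chazelle}. Partitions of the directions are combined with Fourier restrictions in \cite{dpp}, and cuttings are used to approximate half-spaces from outside in \cite{braverman}. We show that a maximal inequality with constant $\Lambda$ yields polynomially many brackets in $\Lambda$. This replaces $m$ bandwidths by a power of $n\log m$ bandwidths at the cost of a bounded number of observations, and the replacement can be iterated. The lower bound stacks sets of the type found by \cite{nikodym}, one layer for each observation.

Section \ref{s:ex} lists examples. Section \ref{s:th} gives the entropy bounds and proves \eqref{eq:main} and \eqref{eq:mod}. Section \ref{s:reg} returns to weighted regression. Two auxiliary lemmas are in the appendix.

\section{Examples}\label{s:ex}

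Write $K_H=|\det H|^{-1}K(H^{-1}\cdot)$ and let $p$ be the density of $P$. The estimator $n^{-1}\sum_iV_iK_H(x-X_i)$ has expectation $f_H(x)$, with $f(x)=E(V|X=x)p(x)$.

\begin{example}[smoothing along an estimated direction]
The semiparametric weights in the simulations of \cite{portier} use $H=h(uu^T+\epsilon I)^{-1}$, where the unit vector $u$ and the numbers $h,\epsilon$ all depend on the data. This is a plate of eccentricity $1+1/\epsilon$. For a radial kernel, every plate of eccentricity greater than $1$ acts as one of these matrices.
\end{example}

\begin{example}[single-index smoothing]
Let $L$ be a density of bounded variation on $[-1,1]$, let $R$ be the diameter of $\cQ$ and let $h\le R$. Smoothing on the index $u^TX$ produces the expectation $\int f(z)h^{-1}L(u^T(x-z)/h)\,dz$. On $\cQ$ this is a fixed multiple of $f_H$. Indeed, take $K(y)$ proportional to $L(2y_1)1\{y_2^2+\cdots+y_q^2\le1/4\}$ and $H=2O\,\mathrm{diag}(h,R,\ldots,R)$, with $O$ orthogonal and having first column $u$. All our upper bounds therefore apply.
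\end{example}

\begin{example}[plug-in estimation]
If $\w p_H(z)=n^{-1}\sum_iK_H(X_i-z)$, then $\Pn f_H=\int f\w p_H$. Hence \eqref{eq:main} measures the stochastic error of one linear functional of a kernel density estimator, uniformly in the bandwidth.
\end{example}

\section{Uniform-in-bandwidth theory}\label{s:th}

Let $B$ be the open unit ball. The following conditions are in force throughout.
\begin{enumerate}[({a}1)]
\item The set $\cQ$ is open, bounded and convex. The density $p$ is bounded and vanishes outside $\cQ$.
\item The kernel $K$ is a bounded probability density vanishing outside $B$, and it satisfies $\int|K(y+z)-K(y)|\,dy\le C|z|$ for every $z$.
\end{enumerate}
The upper bounds extend to signed kernels by linearity. The positive constants $c,C$ may change from line to line, and in this section they depend only on $q,\cQ,P,K$. We write $|A|$ for the Lebesgue measure of $A$, and $\|\cdot\|_2$, $\|\cdot\|_{P,2}$ for the norms of $L_2(dx)$, $L_2(P)$. The distance from $x$ to the complement of $\cQ$ is $\rho(x)$. By convexity, $P(\rho\le t)\le Ct$.

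Let $\cF$ be the set of Borel functions with $|f|\le1_\cQ$, and put
\[
S_n(f,\cH)=nE\sup_{H\in\cH}|(\Pn-P)f_H|.
\]
The map $H\mapsto K_H$ is continuous into $L_1(dx)$. Hence $H\mapsto f_H(x)$ is continuous for each $x$, and all suprema over $H$ are measurable.

\subsection{Entropy}

Let $\Lambda(\cH)\ge1$ be the norm on $L_2(dx)$ of the maximal operator
\[
M_\cH g(x)=\sup_{H\in\cH,\ t>0}\ \frac1{|B|}\int_B|g(x-tHy)|\,dy .
\]
The Hardy--Littlewood inequality and a linear change of variables give $\Lambda(\cH)\le C$ when $\cH$ has at most two elements. Everything in the upper bounds rests on the next lemma.

\begin{lemma}\label{l:part}
Let $f\in\cF$ and $\epsilon,\tau\in(0,1]$. Any set $\cH$ of invertible matrices has a partition into at most $C(\epsilon\tau)^{-2q^2}$ cells such that every nonempty subset $\cC$ of a cell satisfies
\begin{equation}\label{eq:osc}
\Big\|\sup_{H,H'\in\cC}|f_H-f_{H'}|\Big\|_{P,2}\le C\{\epsilon+\tau\Lambda(\cC)\}.
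\end{equation}
\end{lemma}

\begin{proof}
It is enough to treat finite $\cH$. Indeed, by Tychonoff's theorem the finite case gives a partition of a general $\cH$, with the same number of cells, for which \eqref{eq:osc} holds for all finite $\cC$. Continuity in $H$ and monotone convergence extend it to all $\cC$.

\emph{Truncation of the kernel.} Fix a real Schwartz function $\varphi$ with integral $1$ whose Fourier transform $\w\varphi$ vanishes outside $(-1,1)^q$. Put $G=K*\epsilon^{-q}\varphi(\cdot/\epsilon)$ and $A_Hg(x)=\int g(x-Hy)G(y)\,dy$. By (a2), we have $\int|G-K|\le C\epsilon$ and $|G(y)|\le C(1+|y|)^{-q-1}$. Therefore
\begin{equation}\label{eq:G}
\|A_Hf-f_H\|_\infty\le C\epsilon,\qquad |A_Hg|\le CM_{\{H\}}g .
\end{equation}
The operator $A_H$ has Fourier multiplier $\w G(H^T\xi)$. The function $\w G=\w K\,\w\varphi(\epsilon\,\cdot)$ vanishes outside $(-1/\epsilon,1/\epsilon)^q$, and each of its derivatives is bounded uniformly in $\epsilon$.

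\emph{The partition.} Let $\Gamma=\{k\epsilon:k\in\mathbb Z,\ |k|\le\lceil\epsilon^{-2}\rceil\}$ and $\mu(d\xi)=(2\pi)^{-q}|\w f(\xi)|^2d\xi$. To $\xi\ne0$, $j\le q$ and $\gamma\in\Gamma$ attach the hyperplane $\{H:(H^T\xi)_j=\gamma\}$ of $\R^{q^2}$. Weight these hyperplanes by the product of $\mu$ and the counting measure in $(j,\gamma)$. The total mass is at most $C\epsilon^{-2}$. Almost no hyperplane meets $\cH$, because $\mu$ has a density. Lemma \ref{l:cut} partitions $\cH$ into at most $C(\epsilon\tau)^{-2q^2}$ cells, each split by hyperplanes of total mass at most $\tau^2$.

Fix a cell and a subset $\cC$ of it. Let $Z_1$ be the set of $\xi$ for which one of the attached hyperplanes splits the cell, so that $\mu(Z_1)\le\tau^2$. For almost every other $\xi$, the vectors $H^T\xi$, $H\in\cC$, lie in one connected component of $(\R\setminus\Gamma)^q$. Let $Z_2$ be the set of those $\xi$ for which this component is bounded, and let $Z_3$ be the rest. Write $f=g_1+g_2+g_3$ with $\w g_j=\w f1_{Z_j}$. For $H\in\cC$ we have $A_Hg_3=0$, by the support of $\w G$. By \eqref{eq:G},
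\[
\big\|\max_{H\in\cC}|A_Hg_1|\big\|_2\le C\tau\Lambda(\cC).
\]

\emph{The term $g_2$.} Fix $H_0\in\cC$. Among the matrices $H-H_0$, $H\in\cC$, choose a basis $E_1,\ldots,E_d$ of their linear span with the largest absolute determinant. Here $d\le q^2$. By Cramer's rule, every $H\in\cC$ equals $H(t)=H_0+\sum_jt_jE_j$ for some $t\in[-1,1]^d$. Define
\[
F(t,x)=(2\pi)^{-q}\int_{Z_2}\{\w G(H(t)^T\xi)-\w G(H_0^T\xi)\}\w f(\xi)e^{i\xi^Tx}\,d\xi ,
\]
which is smooth because $Z_2$ is bounded. On $Z_2$ we have $|E_j^T\xi|\le\sqrt q\,\epsilon$. Plancherel's identity then gives $\|\partial_t^\alpha F(t,\cdot)\|_2\le C\epsilon$ for all $t\in[-1,1]^d$ and all $\alpha\in\{0,1\}^d$, including $\alpha=0$. Applying $\sup_{[-1,1]}|u|\le\int_{-1}^1(|u|+|u'|)$ in each coordinate, we get
\[
\max_{H\in\cC}|A_Hg_2-A_{H_0}g_2|\le\sum_{\alpha\in\{0,1\}^d}\int_{[-1,1]^d}|\partial_t^\alpha F(t,\cdot)|\,dt .
\]
By Minkowski's inequality, the right-hand side has $L_2(dx)$-norm at most $C\epsilon$. Since $p$ is bounded, these estimates and \eqref{eq:G} prove \eqref{eq:osc}.
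\end{proof}

\begin{theorem}\label{t:ent}
For every $f\in\cF$, every set $\cH$ of invertible matrices and every $\epsilon\in(0,1]$,
\[
\mathcal N\big(\epsilon,\cE(f,\cH),L_2(P)\big)\le C\epsilon^{-4q^2},\qquad
\mathcal N_{[\,]}\big(\epsilon,\cE(f,\cH),L_2(P)\big)\le C\Lambda(\cH)^{2q^2}\epsilon^{-4q^2}.
\]
\end{theorem}

\begin{proof}
For the first bound, use Lemma \ref{l:part} with parameters $(c\epsilon,c\epsilon)$ and apply \eqref{eq:osc} to pairs. For the second, use $(c\epsilon,c\epsilon/\Lambda(\cH))$ and bracket each cell between $\inf f_H$ and $\sup f_H$.
\end{proof}

\begin{remark}
The diagonal matrices have $\Lambda<\infty$, by the one-dimensional maximal inequality in each coordinate. Their class is therefore Donsker for every $f\in\cF$ \citep[Theorem 19.5]{vdv98}. The classes in Remark 10 of \cite{portier} carry a further bounded Euclidean parameter, in which $f$ is H\"older for the uniform norm. This multiplies the bound by a power of $1/\epsilon$. Being uniformly bounded, those classes have polynomial bracketing numbers in every $L_r(P)$, $r<\infty$.
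\end{remark}

\subsection{Upper bound}

We need two estimates of $\Lambda$:
\begin{equation}\label{eq:Lam}
\Lambda(\cP_\kappa)\le C\kappa,\qquad\quad \Lambda(\cH)\le C\log(2\,\#\cH)\quad\text{for finite }\cH\subset\cP .
\end{equation}
The first holds because the ellipsoid $HB$ fills a fraction at least $1/\kappa$ of the ball $\|H\|B$. The second comes from Theorem B of \cite{dpp}. That theorem states that, for any $m\ge2$ linear hyperplanes of $\R^q$, the supremum of the averages of $|g|$ over the $(q-1)$-dimensional discs centred at $x$, of any radius and parallel to one of these hyperplanes, has $L_2(dx)$-norm at most $C_q\log m\,\|g\|_2$. If $H$ is a plate with short axis $u$, the uniform law on $HB$ is at most $C$ times the convolution of the uniform laws on $2s_1B$ and on $2s_qB\cap u^\perp$. So $M_\cH$ is dominated by the composition of that operator with the Hardy--Littlewood operator.

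\begin{theorem}\label{t:up}
Let $f\in\cF$, $\cH\subset\cP_\kappa$, $n\ge2$ and $v=\sup_{H\in\cH}\|f_H-f\|_{P,2}$. Then
\[
E\sup_{H\in\cH}|\Gn(f_H-f)|\le C\Big(\sqrt v+\frac{\log n+\log^*\kappa}{\sqrt n}\Big).
\]
In particular, $S_n(f,\cP_\kappa)\le C(\sqrt n+\log^*\kappa)$.
\end{theorem}

\begin{proof}
Put $R(\cH)=nE\sup_{H\in\cH}|(\Pn-P)(f_H-f)|$. We prove three claims, of which the last two give the theorem.
\begin{enumerate}[(i)]
\item If $z\ge\max(n,\Lambda(\cH))$, some $\cH'\subset\cH$ has $\#\cH'\le z^C$ and $R(\cH)\le R(\cH')+C$.
\item Some $\cH'\subset\cH$ has $\#\cH'\le n^C$ and $R(\cH)\le R(\cH')+C(1+\log^*\kappa)$.
\item Every $\cH'\subset\cH$ with $\#\cH'\le n^C$ has $R(\cH')\le C(\sqrt{nv}+\log n)$.
\end{enumerate}

\noindent\emph{Proof of (i).} Apply Lemma \ref{l:part} with $\epsilon=z^{-2}$ and $\tau=z^{-3}$. There are at most $z^C$ cells, and we form $\cH'$ by taking one matrix in each. The oscillation $\Delta_j=\sup|f_H-f_{H'}|$ over the $j$th cell satisfies $0\le\Delta_j\le2$ and $P\Delta_j\le Cz^{-2}$. Convexity gives $z^{\Delta_j/2}\le1+z\Delta_j/2$, whence
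\[
Ez^{n\Pn\Delta_j/2}\le\exp(Cn/z)\le C .
\]
Summing over $j$ and using Jensen's inequality, we find $E\max_jn\Pn\Delta_j\le2\log(Cz^C)/\log z\le C$. The claim follows from $R(\cH)\le R(\cH')+E\max_jn(\Pn+P)\Delta_j$.

\smallskip\noindent\emph{Proof of (ii).} By \eqref{eq:Lam}, the set produced in (i) has $\Lambda(\cH')\le g(z):=C_1\log z$. Choose a constant $z_*$ such that $1\le g(z)\le z$ and $g(g(z))\le\log_2z$ for $z\ge z_*$, and put $\bar n=\max(n,z_*)$. We may apply (i) repeatedly, each time to the set just obtained, with
\[
z_0=\max(\bar n,C\kappa),\qquad z_{r+1}=\max(\bar n,g(z_r)).
\]
Since $z_{r+2}\le\max(\bar n,\log_2z_r)$, we reach $z_r=\bar n$ within $2\log^*(C\kappa)$ steps. One more step leaves at most $n^C$ matrices. Each step costs the same constant.

\smallskip\noindent\emph{Proof of (iii).} Let $k_1\ge0$ be the least integer with $2^{2^{k_1}}\ge\#\cH'$. For $0\le k<k_1$, Theorem \ref{t:ent} provides a net in $\cE(f,\cH')$ with at most $2^{2^k}$ elements and radius $C2^{-c2^k}$. At level $k_1$ take the whole class. Join $f$ to each $f_H$ through its nearest points in the successive nets. The links arriving at level $k$ number at most $2^{2^{k+1}}$. They are bounded by $2$ and have $L_2(P)$-norm at most $\min(2v,C2^{-c2^k})$. Bernstein's inequality for finite classes \citep[Lemma 19.33]{vdv98} gives
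\[
R(\cH')\le C\sum_{k\le k_1}\big\{\sqrt{n2^k}\,\min(v,2^{-c2^k})+2^k\big\}\le C(\sqrt{nv}+\log n),
\]
where we used $\min(a,b)\le\sqrt{ab}$.
\end{proof}

\subsection{Lower bound}

We build a small planar set which any $m$ points see in one common direction. Define the tube $\Theta(a,\delta)=\{(t,at+y):1<t<7/4,\ |y|<\delta\}$.

\begin{lemma}\label{l:tube}
For $m\ge1$ and $\eta\in(0,1)$, there are an open set $U\subset\R^2$ and an integer $s$ with $\log^*s\le C(m+\log^*(1/\eta))$ such that
\begin{enumerate}[(i)]
\item $U$ has measure at most $\eta$ in every unit square;
\item for any $x_1,\ldots,x_m\in\R^2$, some $a\in2^{-s}\mathbb Z\cap[0,1]$ satisfies $x_i+\Theta(a,2^{-s})\subset U$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{One point.} This step is the classical compression of tubes, in a form close to \cite{sawyer} and \cite{keich}. Let $k\ge1$ and $t_j=1+j/k$. For $\chi\in\{0,1\}^k$ consider the line $\ell_\chi(t)=\sum_{j=1}^k\chi_j2^{-j}(t-t_j)$, of slope $a_\chi=\sum_j\chi_j2^{-j}$. Put
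\[
V_k=\{(t,y):1<t<2,\ |y-\ell_\chi(t)|<5\cdot2^{-k}\text{ for some }\chi\}.
\]
If $t\in[t_{j-1},t_j]$, then $\sum_{i\ge j}2^{-i}|t-t_i|\le4\cdot2^{-j}/k$. The section of $V_k$ at $t$ is thus covered by $2^{j-1}$ intervals of length $8\cdot2^{-j}/k+10\cdot2^{-k}$. Integrating in $t$ gives $|V_k|\le14/k$.

Let $x=(t',-y')$ with $t',y'\in[0,1/4]$. The numbers $c_j=2^{-j}(t_j-t')$ satisfy $y'\le2c_1$ and $c_j\le2c_{j+1}$. Subtracting them greedily from $y'$ leaves a remainder in $[0,c_j]$ after step $j$. So some $\chi$ has $|\ell_\chi(t')+y'|\le c_k\le2\cdot2^{-k}$. It follows that $x+\Theta(a,2^{-k})\subset V_k$ for all $a\in[a_\chi,a_\chi+2^{-k}]$. The periodic set $W_k=V_k+\frac14\mathbb Z^2$ has this property for every $x\in\R^2$. It fills a fraction at most $224/k$ of each period cell.

\emph{A prescribed range of slopes.} For a closed dyadic interval $I=[b,b+|I|]\subset[0,1]$, let $W_{k,I}$ be the image of $W_k$ under $(t,y)\mapsto(t,bt+|I|y)$. Its period cells have diameter at most $1$, so its measure in a unit square is at most $9\cdot224/k\le2^{11}/k$. For every $x$ there is a dyadic interval $I'\subset I$ of length $2^{-k}|I|$ such that
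\begin{equation}\label{eq:nest}
x+\Theta(a,|I'|)\subset W_{k,I}\qquad\text{for all }a\in I'.
\end{equation}

\emph{Several points.} Put $d_0=0$, $k_r=\lceil1/\eta\rceil2^{11+r+d_{r-1}}$, $d_r=d_{r-1}+k_r$ and $s=d_m$. Let
\[
U=\bigcup_{r=1}^m\ \bigcup_{|I|=2^{-d_{r-1}}}W_{k_r,I}.
\]
The $r$th layer has measure at most $\eta2^{-r}$ in a unit square, which gives (i). Start from $I_0=[0,1]$ and obtain $I_r\subset I_{r-1}$ by applying \eqref{eq:nest} to $x_r$ with $k=k_r$. The left endpoint of $I_m$ satisfies (ii). Finally $d_1\le C/\eta$, and $d_r\le2^{4d_{r-1}}$ for $r\ge2$, so each further layer adds at most $2$ to $\log^*d_r$.
\end{proof}

\begin{lemma}\label{l:phi}
There is a constant $c_0\in(0,1]$ with the following property. For $m\ge1$ and $\eta,\lambda\in(0,1)$, there are $\kappa\ge1$ with $\log^*\kappa\le C(m+\log^*(1/\eta))$ and a $(\kappa/\lambda)$-Lipschitz function $\phi:\R^q\to[0,1]$ such that
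\begin{enumerate}[(i)]
\item $|\cQ\cap\{\phi>0\}|\le\eta$;
\item for any $x_1,\ldots,x_m\in\R^q$, some $H\in\cP_\kappa$ with $\|H\|=\lambda$ satisfies $\phi_H(x_i)\ge c_0$ for all $i$.
\end{enumerate}
Finitely many matrices suffice in (ii), so $H$ can be chosen measurably.
\end{lemma}

\begin{proof}
Choose $b\in(0,1)$ and a sign such that $A=\{y\in B:b\le\pm y_2\le1.1b\}$ has mass $c_0=\int_AK>0$. Take $U$ and $s$ from Lemma \ref{l:tube}, with $\eta/C$ in place of $\eta$. Put
\[
\theta=2\lambda b/3,\qquad\gamma=\theta2^{-s}/100,\qquad\kappa=\lambda/\gamma=150\cdot2^s/b .
\]
Let $U'=\theta U\times\R^{q-2}$ and $\phi=\min\{1,\mathrm{dist}(\cdot,\R^q\setminus U')/\gamma\}$. The projection of $\cQ$ on the first two coordinates is covered by $C\theta^{-2}$ squares of side $\theta$. This proves (i).

Let $a$ be the slope given by Lemma \ref{l:tube} for the projections of the points $x_i/\theta$. Let $H$ equal $\lambda I$ on the last $q-2$ coordinates. On the first two, let its columns be $\gamma(-a,1)/\sqrt{1+a^2}$ and $\mp\lambda(1,a)/\sqrt{1+a^2}$. For $y\in A$, the projection of $-Hy$ is within $\gamma$ of a point $\theta(t,at)$ with $1.06\le t\le1.65$. The disc of radius $2\gamma$ about such a point lies in $\theta\Theta(a,2^{-s})$. Hence $\phi(x_i-Hy)=1$ for $y\in A$, which gives (ii).
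\end{proof}

\begin{theorem}\label{t:main}
For all $n\ge2$ and $\kappa\ge1$,
\[
c\{\sqrt n+\min(n,\log^*\kappa)\}\le\sup_{f\in\cF}S_n(f,\cP_\kappa)\le C\{\sqrt n+\min(n,\log^*\kappa)\}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{t:up} and $S_n\le2n$. If $f$ is the indicator of a set of probability $1/2$ and $h$ is small, then $f_{hI}(X_1)$ is not constant. This single function gives the lower bound $c\sqrt n$.

We may now assume that $\log^*\kappa\ge C_2\sqrt n$ for a large constant $C_2$. Take $m=\min(n,\lfloor c\log^*\kappa\rfloor)$ and $\eta=c/n$, with $c$ small. Choose $\lambda$ so small that $\min_i\rho(X_i)>\lambda$ with probability at least $1/2$. The eccentricity supplied by Lemma \ref{l:phi} is then at most $\kappa$. Let $f=\phi1_\cQ$. Every $H$ satisfies $nPf_H\le n\eta\|p\|_\infty\le c_0/2$. On the event above, some $H\in\cP_\kappa$ has $n\Pn f_H\ge c_0m$. Thus $S_n(f,\cP_\kappa)\ge c_0m/4$.
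\end{proof}

\begin{remark}
The tower in Lemma \ref{l:tube} cannot be avoided. Suppose that $U$ has properties (i) and (ii) with $\eta$ a small constant. Use it in the proof of Lemma \ref{l:phi}, with $q=2$, $n=m$ and $\lambda$ small. This gives $S_m\ge cm$ at eccentricity $C2^s$. Theorem \ref{t:up} then forces $\log^*s\ge cm$ for large $m$.
\end{remark}

\begin{remark}
For $q=2$, Theorem \ref{t:main} covers all bandwidth matrices. For $q\ge3$, the lower bound still holds for the set of all matrices of eccentricity at most $\kappa$, but the logarithmic estimate in \eqref{eq:Lam} is specific to plates. In general $\Lambda\le C\kappa^{q-1}$, and steps (i) and (iii) give Theorem \ref{t:up} with $\log\kappa$ in place of $\log^*\kappa$. We do not determine the exact order in that case.
\end{remark}

\subsection{Weak convergence}

The function that attains the lower bound in Theorem \ref{t:main} depends on $n$. We first remove this dependence.

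\begin{lemma}\label{l:one}
Let $1\le m_n\le n$ be integers. There are numbers $\lambda_n\le2^{-n}$, $\bar\kappa_n$ and $L_n$ with
\[
\log^*\bar\kappa_n\le C(m_n+\log^*n),\qquad\log^*L_n\le Cn,
\]
and $L_n$-Lipschitz functions $\phi_n:\R^q\to[0,1]$, with the following property. For any sequence $a_n\in[0,1]$, the function $f=1_\cQ\sup_na_n\phi_n$ has $P(f=0)\ge3/4$, and there are sets $\cQ_n\subset\{\rho>\lambda_n\}$ with $P(\cQ_n)\ge1-C2^{-n}$ such that
\begin{enumerate}[(i)]
\item if $\|H\|\le\lambda_n$, then $P|f_H-f|\le C2^{-n}$, and $f_H\ge f-2^{-n}$ on $\cQ_n$;
\item for any $m_n$ points of $\cQ_n$, some $H\in\cP_{\bar\kappa_n}$ with $\|H\|=\lambda_n$ has $f_H\ge c_0a_n$ at each of them.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $L_0=1$. At stage $n$, apply Lemma \ref{l:phi} with $m=m_n$, $\eta=c2^{-n}$ and $\lambda=\lambda_n=2^{-n}/L_{n-1}$. Call the result $(\bar\kappa_n,\phi_n)$, and put $L_n=\bar\kappa_n/\lambda_n=\prod_{j\le n}2^j\bar\kappa_j$. The bounds on $\log^*$ follow, and $P(f=0)\ge3/4$ if $c$ is small.

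The function $g=1_\cQ\max_{j<n}a_j\phi_j$, taken to be $0$ for $n=1$, is $L_{n-1}$-Lipschitz on $\cQ$. It satisfies $g\le f$ and $|\{f\ne g\}|\le C2^{-n}$. Let $\cQ_n=\{\rho>\lambda_n,\ f=g\}$. If $\|H\|\le\lambda_n$, then $|g_H-f|\le2^{-n}$ on $\cQ_n$. Also $f_H\ge g_H$ and $P(f_H-g_H)\le\|p\|_\infty\int(f-g)$. This proves (i). Claim (ii) holds because $f_H\ge a_n(\phi_n)_H$ on $\cQ_n$.
\end{proof}

Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$. Let $\cF_\omega$ be the set of $f\in\cF$ such that $|f(x)-f(x')|\le\omega(|x-x'|)$ for $x,x'\in\cQ$. These functions may jump at the boundary of $\cQ$.

\begin{theorem}\label{t:don}
The class $\cE(f,\cP)$ is $P$-Donsker for every $f\in\cF_\omega$ if and only if \eqref{eq:mod} holds. Moreover, there is $f\in\cF$ for which it is not $P$-Glivenko--Cantelli.
\end{theorem}

\begin{proof}
By monotonicity, \eqref{eq:mod} is equivalent to $\sqrt j\,\omega(1/T_j)\to0$.

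\emph{Sufficiency.} Put $b_k=\omega(1/T_{2^k})+2^{-k}$, so that $b_k=o(2^{-k/2})$. Define $f^k\in\cF$ by
\[
f^k(x)=\inf_{z\in\cQ}\{f(z)+2T_{2^k}|x-z|\},\qquad x\in\cQ .
\]
This function is $2T_{2^k}$-Lipschitz on $\cQ$, and $f-b_k\le f^k\le f^{k+1}\le f$. Hence $(f^{k+1}-f^k)/b_k$ belongs to $\cF$ and has a Lipschitz constant $L$ on $\cQ$ with $\log^*L\le C2^k$. Lemma \ref{l:lip} gives
\[
S_n(f^{k+1}-f^k,\cP)\le Cb_k(\sqrt n+2^k).
\]
For $k_n=\lceil\log_2n\rceil$ we also have $S_n(f-f^{k_n},\cP)\le2nb_{k_n}=o(\sqrt n)$. Since $\sum_{k\le k_n}2^kb_k=o(\sqrt n)$, summation yields, for each fixed $k_0$,
\[
\limsup_{n\to\infty}E\sup_{H\in\cP}|\Gn(f-f^{k_0})_H|\le C\sum_{k\ge k_0}b_k .
\]
The right-hand side tends to $0$ as $k_0\to\infty$, and $\cE(f^{k_0},\cP)$ is Donsker by Lemma \ref{l:lip}. The process $H\mapsto\Gn f_H$ therefore meets the finite-partition criterion for asymptotic tightness \citep[Theorem 1.5.6]{vw}. Its marginals converge, so $\cE(f,\cP)$ is Donsker.

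\emph{Necessity.} Use Lemma \ref{l:one} with $m_n=n$. With probability tending to $1$, all the observations lie in $\cQ_n$ and at least half of them satisfy $f(X_i)=0$. On this event, the matrix $\w H$ given by (ii) satisfies
\begin{equation}\label{eq:low}
(\Pn-P)(f_{\w H}-f)\ge c_0a_n/2-C2^{-n},\qquad P|f_{\w H}-f|\le C2^{-n}.
\end{equation}
Taking $a_n=1$ disproves the Glivenko--Cantelli property.

Now take $a_n=\min\{1,\omega(1/L_n)\}$. Concavity gives $a_n\min(1,L_n\delta)\le\omega(\delta)$. So each $a_n\phi_n$ has modulus $\omega$, and $f\in\cF_\omega$. If \eqref{eq:mod} fails, then $\limsup\sqrt n\,a_n>0$, because $\log^*L_n\le Cn$. By \eqref{eq:low}, $\Gn$ is not asymptotically equicontinuous on $\cE(f,\cP)\cup\{f\}$. This class is not Donsker, and hence neither is $\cE(f,\cP)$.
\end{proof}

\begin{remark}
The same failure occurs for single-index regression functions, with no kernel at all. Let $X$ be standard normal in $\R^2$. Let $U$ be the union over $m$ of the sets of Lemma \ref{l:tube} with parameters $(m,\eta2^{-m})$, so that $P(U)\le C\eta$. For any sample, the unit normal $u$ to a common slope satisfies $P(X\in U\,|\,u^TX=u^TX_i)\ge c$ whenever $|X_i|\le1$. Only countably many $u$ occur, so the choice of versions is immaterial. For small $\eta$, the class $\{E(1_U(X)|u^TX):|u|=1\}$ is therefore not Glivenko--Cantelli.
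\end{remark}

\section{Application to weighted regression}\label{s:reg}

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $Y=\beta_0^T\widetilde X+e$, $\widetilde X=(1,X^T)^T$ and $E(e|X)=0$. The weighted least-squares estimator is
\[
\w\beta(w)=\w\Sigma(w)^{-1}\Pn(w\widetilde XY),\qquad\w\Sigma(w)=\Pn(w\widetilde X\widetilde X^T).
\]
The optimal weight is $w_0=N/D$, where $N=p$ and $D(x)=E(e^2|X=x)p(x)$. We estimate it by $\w w=\Phi(\w N,\w D)$, where $\Phi(u,v)=[u]/[v]$ and $[\cdot]$ is the projection on a fixed compact interval $J\subset(0,\infty)$. Consider the following conditions.
\begin{enumerate}[({b}1)]
\item The error $e$ is bounded, and on $\cQ$ the functions $N$ and $D$ take their values in $J$.
\item The random matrix $\w H$ belongs to $\cP_{\kappa_n}$, and $\|\w H\|\to0$ in probability.
\item Uniformly on $\cQ$, $\w N=N_{\w H}+\Delta_N+o_P(n^{-1/2})$ and $\w D=D_{\w H}+\Delta_D+o_P(n^{-1/2})$. For some integer $k>q/2$, the $C^k(\cQ)$-norms of $\Delta_N$ and $\Delta_D$ tend to $0$ in probability.
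\end{enumerate}
Condition (b3) is the decomposition used by \cite{portier}. No continuity of $N$ or $D$ is assumed, and $\w H$ may depend on the data in any way. Constants may now also depend on $J$, on $k$ and on the bound for $e$.

\begin{theorem}\label{t:reg}
If (b1)--(b3) hold and $\log^*\kappa_n=o(\sqrt n)$, then $\w\beta(\w w)-\w\beta(w_0)=o_P(n^{-1/2})$.

If $\log^*\kappa_n\ne o(\sqrt n)$, this conclusion fails for some model and some $\w H$ satisfying (b1) and (b2), with $\w N=N_{\w H}$ and $\w D=D_{\w H}$, although $P|\w w-w_0|\le C2^{-n}$. If $\log^*\kappa_n\ne o(n)$, they can be chosen so that $\w\beta(\w w)$ is inconsistent.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} The map $\Phi$ is Lipschitz, so the $o_P(n^{-1/2})$ remainders can be ignored. Choose $\delta_n\to0$ which bounds $\|\w H\|$ and both $C^k$-norms with probability tending to $1$. Let
\[
\mathcal U_N=\{N_H-N+\Delta:\ H\in\cP_{\kappa_n},\ \|H\|\le\delta_n,\ \|\Delta\|_{C^k}\le\delta_n\}\cup\{0\},
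\]
and define $\mathcal U_D$ likewise. Translations are continuous in $L_2(dx)$, so $\|N_H-N\|_{P,2}\to0$ uniformly over $\|H\|\le\delta_n$. The unit ball of $C^k(\cQ)$ has a finite entropy integral for the uniform norm \citep[Theorem 2.7.1]{vw}. Together with Theorem \ref{t:up}, these facts give $E\sup_{\mathcal U_N}|\Gn u|\to0$. If the $\zeta_i$ are independent random signs, then by Lemma 2.3.6 of \cite{vw},
\[
r_n(\mathcal U_N):=E\sup_{u\in\mathcal U_N}\Big|n^{-1/2}\sum_i\zeta_iu(X_i)\Big|\le2E\sup_{\mathcal U_N}|\Gn u|+\sup_{\mathcal U_N}|Pu|\to0 .
\]
The same holds for $\mathcal U_D$.

The contraction inequality of \cite{maurer} states that, for $L$-Lipschitz maps $h_i:\R^2\to\R$ and a second sequence of independent signs $\zeta_i'$,
\[
E\sup\sum_i\zeta_ih_i(u_i,v_i)\le\sqrt2L\,E\sup\sum_i(\zeta_iu_i+\zeta_i'v_i).
\]
Let $w$ range over $\{\Phi(N+u,D+v):u\in\mathcal U_N,\ v\in\mathcal U_D\}$, a class which contains $w_0$. Symmetrization and this inequality, applied given the data, yield
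\[
E\sup_w\big|\Gn\{\widetilde Xe(w-w_0)\}\big|+E\sup_w\big|\Gn|w-w_0|\big|\le C\{r_n(\mathcal U_N)+r_n(\mathcal U_D)\}\to0 .
\]
Each $\widetilde Xe(w-w_0)$ has mean zero, and $\sup_wP|w-w_0|\to0$. Hence $\Pn\{\widetilde Xe(\w w-w_0)\}=o_P(n^{-1/2})$, and $\w\Sigma(\w w)$ has the same invertible limit as $\w\Sigma(w_0)$. We conclude with the identity
\begin{equation}\label{eq:id}
\Pn\{\widetilde Xe(\w w-w_0)\}=\w\Sigma(\w w)\{\w\beta(\w w)-\w\beta(w_0)\}+\w\Sigma(\w w-w_0)\{\w\beta(w_0)-\beta_0\}.
\end{equation}

\emph{Necessity.} Let $P$ be uniform on $\cQ=(0,1)^q$ and let $J=[1,2]$. Fix a subsequence on which $n^{-1/2}\log^*\kappa_n$ stays away from $0$; for the last claim, use $n^{-1}\log^*\kappa_n$ instead. For large $n$ in this subsequence put $m_n=\min(\lfloor n/4\rfloor,\lfloor c\log^*\kappa_n\rfloor)$, with $c$ so small that $\bar\kappa_n\le\kappa_n$ in Lemma \ref{l:one}. For the other $n$ put $m_n=1$ and $\w H=\lambda_nI$. Take $f$ from that lemma with $a_n=1$, and let $e=\zeta\sqrt{1+f(X)}$ for an independent sign $\zeta$. Then (b1) holds and $w_0=1/(1+f)$. On $\cQ_n$ we have $\w w=1/(1+f_{\w H})$ whenever $\|\w H\|\le\lambda_n$. In particular $P|\w w-w_0|\le C2^{-n}$.

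Call $i$ eligible if $f(X_i)=0$ and $\zeta_i=-1$. This event has probability between $3/8$ and $1/2$. Along the subsequence, with probability tending to $1$, there are at least $m_n$ eligible indices and all the $X_i$ lie in $\cQ_n$. Let $\mathcal I$ consist of the first $m_n$ eligible indices. Let $\w H$ be given by Lemma \ref{l:one}(ii) for $(X_i)_{i\in\mathcal I}$, with $\w H=\lambda_nI$ when this is not possible. On the event above, each $i\in\mathcal I$ has $e_i(\w w-w_0)(X_i)\ge c_0/2$.

Condition on the set of eligible indices and on $(X_i)_{i\in\mathcal I}$. The matrix $\w H$ is then fixed, and each remaining $X_i$ has a law bounded by $3P$. Therefore $E\sum_{i\notin\mathcal I}|f_{\w H}-f|(X_i)\le Cn2^{-n}$. It follows that
\[
n\Pn\{e(\w w-w_0)\}\ge c_0m_n/2-o_P(1),\qquad n\Pn|\w w-w_0|\le m_n+o_P(1).
\]
The last term of \eqref{eq:id} is thus $O_P(m_nn^{-3/2})$, while $\w\Sigma(\w w)$ is bounded. We obtain $|\w\beta(\w w)-\w\beta(w_0)|\ge cm_n/n$ with probability tending to $1$ along the subsequence. Both negative claims follow.
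\end{proof}

\begin{remark}
Consider the Nadaraya--Watson choice
\[
\w N(x)=n^{-1}\sum_iK_{\w H}(x-X_i),\qquad\w D(x)=n^{-1}\sum_i\w e_i^{\,2}K_{\w H}(x-X_i),
\]
where the $\w e_i$ are ordinary least-squares residuals. Under (b1), and if $\|\w H\|\to0$ in probability, condition (b3) holds when $K\in C^{k+1}$ and $s_1(\w H)\ge h_n$ with $nh_n^{q+2k}/\log n\to\infty$.

To see this, let $V$ be bounded, $s_1(H)\ge h_n$ and $\|H\|\le1$. The $x$-derivatives of $VK_H(x-X)$ of order at most $k$ are bounded by $Ch_n^{-q-k}$ and have second moments at most $Ch_n^{-q-2k}$. Their Lipschitz constants in $(x,H)$ are polynomial in $n$. Bernstein's inequality on a grid of polynomial size shows that their centred averages tend to $0$ uniformly. Expand $\w e_i^{\,2}$ and apply this with $V=1$, $e^2$, $e\widetilde X_j$ and $\widetilde X_j\widetilde X_l$. The expectations contribute $N_H$, $D_H$, $0$ and $O_P(1/n)$ respectively, which is (b3).

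In this range the eccentricity is polynomial in $n$, so by Remark 3 the matrix $\w H$ need not be a plate. Efficiency therefore holds for every selector of a full bandwidth matrix in this range, with a merely measurable variance function.
\end{remark}

\begin{remark}
The negative part of Theorem \ref{t:reg} concerns the expectation of the smoother, with an adversarial selector and eccentricities far beyond any used in practice. It does not say that cross-validation fails. It shows that, once the direction and the eccentricity are free, no fixed Donsker class need contain these expectations, even though they converge exponentially fast to their target.
\end{remark}

\section{Appendix: cuttings and Lipschitz functions}

A hyperplane \emph{splits} a set if the set has points strictly on both sides of it.

\begin{lemma}\label{l:cut}
Let $\cH\subset\R^d$ be finite and let $r\ge1$. Let $\nu$ be a finite measure on affine hyperplanes, almost none of which meets $\cH$. Then $\cH$ has a partition into at most $C_dr^d$ cells, each split by at most a fraction $1/r$ of the mass of $\nu$.
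\end{lemma}

\begin{proof}
The cutting lemma of \cite{chazelle} (see \citealp[Theorem 6.5.3]{matousek}) states the following. Given $m$ hyperplanes and $1<r'<m$, the space $\R^d$ can be subdivided into $C_dr'^d$ possibly unbounded simplices, the interior of each being met by at most $m/r'$ of the hyperplanes.

Normalize $\nu$. Group the hyperplanes according to the way they divide $\cH$, and let $\nu_1,\ldots,\nu_l$ be the masses of the groups. Take $M>\max(l,2r)$ and represent the $j$th group by $\lceil M\nu_j\rceil$ distinct hyperplanes that divide $\cH$ in the same way. This gives between $M$ and $2M$ hyperplanes. Apply the cutting lemma with $r'=2r$, and assign each point of $\cH$ to a closed simplex containing it. A hyperplane that splits a cell meets the interior of its simplex. The groups that split a given cell therefore satisfy $\sum M\nu_j\le M/r$.
\end{proof}

\begin{lemma}\label{l:lip}
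If $f\in\cF$ is $L$-Lipschitz on $\cQ$ with $L\ge1$, then $\cE(f,\cP)$ is $P$-Donsker and $S_n(f,\cP)\le C(\sqrt n+\log^*L)$.
\end{lemma}

\begin{proof}
Fix $x\in\cQ$ and put $B_H=\{y\in B:x-Hy\in\cQ\}$. This convex set contains $0$ and lies in a slab of width $C/\|H\|$. Hence $|f_H(x)|\le C/\|H\|$.

Let $\|H-H'\|\le\delta\le1$ and $t=\delta/\rho(x)$. Since $\cQ-x$ is convex and contains $\rho(x)B$, we have $B_{H'}\subset(1+t)B_H$, and symmetrically $B_H\subset(1+t)B_{H'}$. The symmetric difference of the two sets thus has measure at most $C\min(1,t)$. On their intersection the integrands defining $f_H(x)$ and $f_{H'}(x)$ differ by at most $L\delta K(y)$. Consequently
\[
|f_H-f_{H'}|\le F_\delta:=L\delta+C\min(1,\delta/\rho),\qquad\|F_\delta\|_{P,2}\le CL\sqrt\delta,
\]
where the second bound uses $P(\rho\le t)\le Ct$. One bracket of size $\epsilon$ covers all $H$ with $\|H\|>C/\epsilon$, and a net of mesh $c(\epsilon/L)^2$ handles the others. The bracketing numbers are polynomial, so the class is Donsker.

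The plates with $\|H\|>n$ contribute at most $C$ to $S_n$. For any other plate, raise the singular values below $\delta=(nL)^{-2}$ to $\delta$. This gives $H'\in\cP_{n/\delta}$ with $\|H-H'\|\le\delta$. Therefore
\[
S_n(f,\cP)\le C+2nPF_\delta+S_n(f,\cP_{n^3L^2}),
\]
and $nPF_\delta\le C$. Theorem \ref{t:up} completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Beutner and Z\"ahle(2023)]{beutner} Beutner, E. and H. Z\"ahle (2023). Donsker results for the empirical process indexed by functions of locally bounded variation and applications to the smoothed empirical process. \emph{Bernoulli} 29, 205--228.
\bibitem[Bourgain(1988)]{bourgain} Bourgain, J. (1988). Almost sure convergence and bounded entropy. \emph{Israel J. Math.} 63, 79--97.
\bibitem[Braverman et~al.(2021)]{braverman} Braverman, M., G. Kol, S. Moran and R. R. Saxena (2021). Near optimal distributed learning of halfspaces for two parties. In \emph{Conference on Learning Theory}.
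\bibitem[Chazelle and Friedman(1990)]{chazelle} Chazelle, B. and J. Friedman (1990). A deterministic view of random sampling and its use in geometry. \emph{Combinatorica} 10, 229--249.
\bibitem[Di~Plinio and Parissis(2022)]{dpp} Di Plinio, F. and I. Parissis (2022). Maximal subspace averages. \emph{Adv. Math.} 410. arXiv:2107.02109.
\bibitem[Einmahl and Mason(2005)]{einmahl} Einmahl, U. and D. M. Mason (2005). Uniform in bandwidth consistency of kernel-type function estimators. \emph{Ann. Statist.} 33, 1380--1403.
\bibitem[Gin\'e and Nickl(2008)]{gine} Gin\'e, E. and R. Nickl (2008). Uniform central limit theorems for kernel density estimators. \emph{Probab. Theory Related Fields} 141, 333--387.
\bibitem[Jones et~al.(1998)]{jkrw} Jones, R. L., R. Kaufman, J. M. Rosenblatt and M. Wierdl (1998). Oscillation in ergodic theory. \emph{Ergodic Theory Dynam. Systems} 18, 889--935.
\bibitem[Jones et~al.(2008)]{jsw} Jones, R. L., A. Seeger and J. Wright (2008). Strong variational and jump inequalities in harmonic analysis. \emph{Trans. Amer. Math. Soc.} 360, 6711--6742.
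\bibitem[Katz(1999)]{katz} Katz, N. H. (1999). Maximal operators over arbitrary sets of directions. \emph{Duke Math. J.} 97, 67--79.
\bibitem[Keich(1999)]{keich} Keich, U. (1999). On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\R^2$. \emph{Bull. London Math. Soc.} 31, 213--221.
\bibitem[Mason and Swanepoel(2013)]{mason} Mason, D. M. and J. W. H. Swanepoel (2013). Uniform in bandwidth limit laws for kernel distribution function estimators. \emph{IMS Collections} 9, 241--253.
\bibitem[Matou\v{s}ek(2002)]{matousek} Matou\v{s}ek, J. (2002). \emph{Lectures on Discrete Geometry}. Springer.
\bibitem[Maurer(2016)]{maurer} Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}, 3--17.
\bibitem[Mirek et~al.(2022)]{mirek} Mirek, M., T. Z. Szarek and J. Wright (2022). Oscillation inequalities in ergodic theory and analysis: one-parameter and multi-parameter perspectives. arXiv:2209.01309.
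\bibitem[Nikodym(1927)]{nikodym} Nikodym, O. (1927). Sur la mesure des ensembles plans dont tous les points sont rectilin\'eairement accessibles. \emph{Fund. Math.} 10, 116--168.
\bibitem[Portier(2015)]{portier} Portier, F. (2015). Efficiency of $Z$-estimators indexed by the objective functions. arXiv:1509.04413.
\bibitem[Sawyer(1987)]{sawyer} Sawyer, E. (1987). Families of plane curves having translates in a set of measure zero. \emph{Mathematika} 34, 69--76.
\bibitem[Talagrand(1996)]{talagrand} Talagrand, M. (1996). Applying a theorem of Fernique. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 779--799.
\bibitem[van~der Vaart(1994)]{vdv94} van der Vaart, A. W. (1994). Weak convergence of smoothed empirical processes. \emph{Scand. J. Statist.} 21, 501--504.
\bibitem[van~der Vaart(1998)]{vdv98} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[van~der Vaart and Wellner(1996)]{vw} van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
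\end{thebibliography}

\end{document}
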